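# HOW POWERFUL MUST A MODEL BE? A CRITICAL DEPTH FOR REDUCING HALLUCINATIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A model family is *powerful at level* $\beta$ if its hallucination rate can always be lowered to $\beta$ at a cost of at most one nat of likelihood per nat of hallucination. Recent work uses power at every level to reach a target rate $\alpha$ in time polylogarithmic in $1/\alpha$. We determine how far this hypothesis can be weakened for well-conditioned $k$-parameter exponential families, given a truncated sampler and estimates of the rate. For fixed accuracy and condition number, and $k$ polynomially related to $\log(1/\alpha)$, the threshold is

$$\log(1/\beta)\approx\log(1/\alpha)\cdot\min\{k,\log(1/\alpha)\},$$

up to factors subpolynomial in $\log(1/\alpha)$. Below it, even for $\mathcal N(\theta,I)$, finding any member of the family with rate $\sqrt\alpha$ takes superpolynomially many oracle calls. Above it, a new algorithm runs in polynomial time. The required level therefore stops depending on the dimension once $k\ge\log(1/\alpha)$.

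## 1 INTRODUCTION

A generative model hallucinates when it produces something invalid, such as code that does not compile or a citation that does not exist. Training on valid examples does not prevent this, so Hanneke et al. (2018) proposed giving the learner feedback on invalid outputs. Let $S$ be the unknown invalid set, and let $\mathcal L(\theta)$ be the average negative log-likelihood of $p_\theta$ on valid data. The task is

$$\min_\theta\ \mathcal L(\theta)\quad\text{subject to}\quad p_\theta(S)\le\alpha. \tag{1}$$

The paper *Reducing Hallucinations in Generative Models through Truncated Statistics*, cited below as [RH], approaches (1) through the convexity of $\mathcal L(\theta)+\log p_\theta(S)$ in exponential families. Given a sampler for the model's invalid outputs, its Theorem 16 states a running time polynomial in the dimension $k$ and in $\log(1/\alpha)$. It needs the following expressivity condition.

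**Definition 1** ([RH], Definition 17). *The family is $\beta$-powerful if, whenever $p_\theta(S)>\beta$, there is a $\theta'$ with $p_{\theta'}(S)=\beta$ and $\mathcal L(\theta')\le\mathcal L(\theta)+\log(p_\theta(S)/\beta)$.*

The definition concerns one level, but Theorem 16 of [RH] assumes it at every level $\beta>0$. That is much more restrictive, because it confines the invalid statistics to a halfspace through the data mean (Observation 6). For Gaussians, an arbitrarily small invalid ball around the sample mean violates it.

**Central question.** *To reach rate $\alpha$ efficiently, down to what level must the model be powerful?*

### 1.1 OUR RESULTS

Throughout, write

$$B=\log(1/\alpha),\qquad D=\log(1/\beta),$$

and call $D$ the *depth* of the hypothesis. One might expect depth $D=B$ to suffice, since the learner never needs a rate below $\alpha$. It does not.

**Theorem 2** (Shallow power is not enough (informal)). *Let $B$ be large and $B\le D\le B^2/\log^2B$. There are invalid sets for which $\mathcal N(\theta,I_k)$ is $\beta$-powerful, yet finding any $\theta$ with $p_\theta(S)\le\sqrt\alpha$ takes $\Omega(e^{t/2})$ oracle calls, where $t\asymp\min\{k,\sqrt D\}B/D$. The learner may use invalidity queries, exact truncated samples, and rate estimates of relative accuracy $e^{-t/2}$.*

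This bound places no restriction on the learner's running time or on the loss of its output. It disappears near depth $B^2$ however large $k$ is, and our second result shows that it must.

**Theorem 3** (Nearly quadratic depth is enough (informal)). *Fix $\eta>0$, an accuracy $\varepsilon$, and a bound on the condition number of the family. Given a truncated sampler and rate estimates, depth $D\gtrsim\min\{kB,\ B^{2+\eta}\}$ suffices to find a model with rate at most $(1+\varepsilon)\alpha$ and loss at most the optimum of (1), in $\mathrm{poly}(k,B)$ time. If only oracle calls are counted, $D\gtrsim B^2\log(2B)$ suffices.*

The formal statements are Theorems 7 and 13. Together they give the exact exponent.

**Corollary 4** (Critical depth). *Fix the accuracy, the condition number, $a>0$ and $c\ge1$. Let $k=\lceil B^a\rceil$ and $D=B^c$ with $B\to\infty$, and allow rate estimates of inverse-polynomial accuracy. If $c>1+\min\{a,1\}$, the guarantee of Theorem 3 is achievable in $\mathrm{poly}(B)$ time. If $c<1+\min\{a,1\}$, it requires $\exp(B^{\Omega(1)})$ oracle calls.*

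The threshold concerns the cost model of [RH], in which a truncated sample costs one call. Simulating the oracles with invalidity queries costs a further factor of about $1/\alpha$. We do not determine the best dependence on the condition number or on $\varepsilon$.

### 1.2 OUR TECHNIQUES

Power at depth $D$ supplies a *far point*: a parameter at distance about $\sqrt D$ from the maximum likelihood estimate at which the truncated loss $\mathcal L+\log p_\theta(S)$ is small. The learner needs such a parameter at distance about $\sqrt B$. Both proofs ask when the existence of the first helps to find the second.

**Hiding the far point.** Our invalid set consists of a tiny core, which makes the truncated loss almost flat, and the exterior of a large ball, which blocks escape. We remove a random cone from the exterior. A still smaller invalid speck, placed opposite the cone, makes Definition 1 hold exactly.

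**Stalling reveals a heavy tail.** Our algorithm descends on the truncated loss minus a small quadratic term, which pushes it outward. If it stalls, the invalid outputs have non-negligible variance in every direction. Toward the far point, however, they satisfy a strong exponential moment bound. Once $D\gg B^2$, these facts can hold together only if that direction has a heavy tail.

**A heavy tail reveals a direction.** We split each truncated sample into a light-tailed part and a correction of length about $\sqrt B$. The corrections must account for the heavy tail, so one of them has correlation about $1/\sqrt B$ with the far point. A random direction has correlation only $1/\sqrt k$. This replaces depth $kB$ by roughly $B^2$.

### 1.3 RELATED WORK

**Learning with Validity Queries.** Hanneke et al. (2018) prove an exponential query lower bound for properly learning uniform distributions on boxes, and they give improper learners. Rittler & Chaudhuri (2024) reduce the query cost for realizable data and for validity regions of bounded VC dimension. Neither work studies power or truncated samplers.

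**Truncated Statistics.** Projected stochastic gradient descent (PSGD) on truncated likelihoods comes from Daskalakis et al. (2018), and from Lee et al. (2023) for exponential families. The closest work is [RH]. We borrow its search over sublevel sets and its linear perturbation that pushes minima to the boundary. The $kB$ branch of Theorem 3 is a quantitative form of that idea. [RH] also obtains power by adding an abstention point to the family. We learn within the given family. The augmented family falls outside the covariance assumption below, because the variance of its new statistic has no positive lower bound.

**Norm Maximization.** Brieden et al. (2001) show that the best randomized polynomial-time approximation factor for the diameter of an oracle-given convex body has order $\sqrt{k/\log k}$. Our hidden cone uses the spherical-cap argument familiar from such bounds. Nemirovski et al. (1999) lose only a logarithm of the number of constraints when maximizing a squared norm over explicit symmetric constraints. That result suggested the factor $B$ here, although our constraints are neither explicit nor symmetric.

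**Certifiable Subgaussianity.** Applying Talagrand's comparison theorem to sum-of-squares relaxations is an idea of Diakonikolas et al. (2024). Lemma 11 adapts it to a subgaussian distribution conditioned on a rare event.

## 2 PRELIMINARIES

Logarithms are natural, $|\cdot|$ is the Euclidean norm, and $C,C_1,C_2$ denote large absolute constants. We take $B\ge1$ and $\varepsilon\in(0,1]$.

The family has sufficient statistic $T$ and satisfies

$$I\preceq\mathrm{Cov}_{p_\theta}[T]\preceq\kappa I\qquad\text{for all }\theta\in\mathbb R^k. \tag{2}$$

After rescaling, this is the covariance assumption of [RH]. Translate $T$ so that its data mean is zero, and translate $\theta$ so that the maximum likelihood estimate is zero. Then

$$p_\theta(dx)=e^{\theta\cdot T(x)-A(\theta)}p_0(dx),\qquad A(0)=0,\quad\nabla A(0)=0,\quad\mathcal L(\theta)=\mathcal L(0)+A(\theta).$$

Since $\nabla^2A=\mathrm{Cov}[T]$, assumption (2) gives

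$$A(\theta)\ge|\theta|^2/2,\qquad|\nabla A(\theta)|^2\le2\kappa A(\theta),\qquad\mathbb E_{p_\theta}e^{a\cdot(T-\nabla A(\theta))}\le e^{\kappa|a|^2/2}. \tag{3}$$

**Fact 5** (Talagrand's comparison theorem; Vershynin, 2018, Sections 8.5–8.6). *Suppose $\mathbb Ee^{a\cdot X}\le e^{\kappa|a|^2/2}$ for all $a$. Let $\|\cdot\|$ be a seminorm with $\|y\|\le b|y|$, and let $g\sim\mathcal N(0,I)$. For every $s\ge0$,*

$$\mathbb P\big[\|X\|>C\sqrt\kappa\,(\mathbb E\|g\|+bs)\big]\le2e^{-s^2}.$$

### 2.1 TRUNCATED STATISTICS

Assume $p_0(S)>0$, and let $p_\theta^S$ be $p_\theta$ conditioned on $S$. Up to a constant, the truncated loss is

$$f(\theta)=A(\theta)+\log p_\theta(S)=\log\int_Se^{\theta\cdot T}\,dp_0.$$

It is convex, and its derivatives are the cumulants of $T$ under $p_\theta^S$. Moreover,

$$\mathbb E_{p_\theta^S}\,e^{(z-\theta)\cdot T}=e^{f(z)-f(\theta)}. \tag{4}$$

The inequality in Definition 1 reads $f(\theta')\le f(\theta)$.

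**Observation 6.** *(a) If $p_z(S)\le\beta<p_\theta(S)$ and $f(z)\le f(\theta)$, then Definition 1 holds at $\theta$. In particular, power at one level implies power at every higher level.*

*(b) If the family is powerful at every level, there is a unit vector $u$ with $u\cdot T\le0$ almost everywhere on $S$.*

*Proof.* For (a), the segment $[\theta,z]$ contains a point of rate exactly $\beta$, and $f\le f(\theta)$ along it. For (b), choose $z_j$ with $f(z_j)\le f(0)$ and $p_{z_j}(S)\to0$. Then $|z_j|\to\infty$, and along a subsequence $z_j/|z_j|\to u$. If $p_0(S\cap\{u\cdot T>0\})>0$, Fatou's lemma gives $f(z_j)\to\infty$, a contradiction. $\square$

**Oracles.** On input $\theta$:

- The *truncated sampler* returns a fresh draw from $p_\theta^S$ if $p_\theta(S)\ge\alpha$, and an arbitrary point otherwise.
- The *rate oracle* with tolerance $\tau$ returns $p_\theta(S)$ up to an error of $\tau\max\{p_\theta(S),\alpha\}$.

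The algorithms of [RH] use both truncated samples and rate estimates. Either call can be simulated, with failure probability $\delta$, by $O(\tau^{-2}\alpha^{-1}\log(2/\delta))$ invalidity queries on draws from $p_\theta$.

**Computation.** The learner knows the family and $\kappa$, and can evaluate $T$, $A$ and $\nabla A$. We use real arithmetic. Explicit convex programs, such as semidefinite programs and projection onto a sublevel set of $A$, are treated as solved exactly in time polynomial in their size.

## 3 SHALLOW POWER: A HARD GAUSSIAN INSTANCE

**Theorem 7** (Shallow power is not enough). *Let $B$ exceed an absolute constant, let $B\le D\le B^2/\log^2B$, and set*

$$t=\min\{k,\lfloor\sqrt D/100\rfloor\}\cdot\frac{B}{2048D}.$$

*For $p_\theta=\mathcal N(\theta,I_k)$ there are a fixed data set, a random invalid set $S$, and a valid rate oracle with the following properties.*

1. *The data are always valid, and the family is always $\beta$-powerful.*
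2. *Suppose a learner makes at most $Q$ calls in total to $\mathbf 1_S$, to a truncated sampler that is exact at every $\theta$, and to the rate oracle with tolerances in $[e^{-t/2},1]$. Then its output satisfies $p_{\hat\theta}(S)\le\sqrt\alpha$ with probability at most $8(Q+1)e^{-t/2}$.*

We describe the construction for $k\le\sqrt D/100$. Additional coordinates will be ignored. Put

$$\delta=e^{-t},\qquad R_0=\sqrt{2D},\qquad\rho=\sqrt{B/2},\qquad\gamma=\frac{\rho}{16R_0},\qquad s=\frac{\sqrt\delta}{20R_0},$$

so that $t=k\gamma^2/2$. We may assume $\delta\le1/64$, since otherwise the probability bound is vacuous and $S=\varnothing$ suffices. For a unit vector $u$, define:

- the **core** $U=\{|x|\le s\}$, of mass $m=p_0(U)$;
- the **exterior** $O=\{|x|\ge\rho\}$ and its subset $O_u=\{x\in O:u\cdot x\le\gamma|x|\}$;
- the **speck** $E_u$, the ball centered at $-u/R_0$ with $p_0(E_u)=\delta m$.

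The data are $\pm e_1$. The invalid set is $S_u=U\cup E_u\cup O_u$, with $u$ uniformly random. We compare it with $S_0=U\cup O$.

**Lemma 8** (The instance is powerful). *For every $u$, the data lie outside $S_u$ and the family is $\beta$-powerful with respect to $S_u$.*

**Lemma 9** (The instance looks infeasible). *For every $\theta$ we have $p_\theta(S_0)\ge2\sqrt\alpha$, and the quantity $d_u(\theta)=p_\theta(S_u\triangle S_0)/p_\theta(S_0)$ satisfies $\mathbb E_ud_u(\theta)\le4\delta$. For every $x$ we have $\mathbb P_u[x\in S_u\triangle S_0]\le2\delta$.*

Section A proves both lemmas and the theorem.

## 4 MOMENTS AND HEAVY DIRECTIONS IN TRUNCATED EXPONENTIAL FAMILIES

We return to general families satisfying (2). Call $\theta$ *regular* if $A(\theta)\le B$ and $p_\theta(S)\ge\alpha$.

**Lemma 10** (Moments after truncation). *If $\theta$ is regular, $|a|=1$ and $j\ge1$, then $\|a\cdot T\|_{L^j(p_\theta^S)}\le C\sqrt{\kappa(B+j)}$. Consequently, with $G=C_1\sqrt{\kappa B}$,*

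$$\|a\cdot T\|_{L^4(p_\theta^S)},\ |\nabla A|,\ |\nabla f|\le G,\qquad\nabla^2f\preceq G^2I,\qquad|\nabla^3f[a,a,a]|\le8G^3.$$

*Proof.* By (3), $|\nabla A|\le\sqrt{2\kappa B}$ and

$$p_\theta\big[|a\cdot(T-\nabla A)|\ge\sqrt{2\kappa B}+s\big]\le2e^{-B-s^2/(2\kappa)}.$$

Conditioning on $S$ multiplies probabilities by at most $e^B$. Integrating the tail gives the moment bound. The first three directional derivatives of $f$ are the mean, variance and third central moment of $a\cdot T$. $\square$

The next lemma is the source of the dimension-free depth. Its proof is in Section B.

**Lemma 11** (Finding heavy directions). *Let $\theta$ be regular, let $q\ge1$ be an integer, let $\pi\in(0,1/2)$, and set*

$$\Lambda=C_2\sqrt{\kappa q}\,\pi^{-1/(2q)}.$$

*Using $(2qk\kappa B)^{O(q)}/\pi$ time and samples from $p_\theta^S$, one can compute vectors $\Delta_1,\dots,\Delta_n$ with the following property. For each fixed unit vector $u$ with $p_\theta^S[|u\cdot T|\ge\Lambda]\ge\pi$, with probability at least $0.999$ some $i$ satisfies*

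$$|u\cdot\Delta_i|>|\Delta_i|/\sqrt B.$$

*If time is unrestricted, $O(\pi^{-2}k\log(2qk\kappa B))$ samples suffice.*

### 4.1 THE RELEVANT SUBLEVEL SET AND THE FAR POINT

Suppose that $p_0(S)>\alpha$ and that the family is $\beta$-powerful with $\beta<\alpha$. By Observation 6(a), some $\theta$ of rate $\alpha$ has $f(\theta)\le f(0)\le0$, and hence $A(\theta)\le B$. Thus (1) has a solution $\theta^*$, and $\ell^*:=A(\theta^*)\in(0,B]$. By optimality and continuity, every point of $\{A\le\ell^*\}$ is regular.

Set

$$\xi=\varepsilon/20,\qquad r=\sqrt{2B},\qquad h=(\xi/(4G))^2.$$

Let $\ell$ be the largest multiple of $h$ not exceeding $\ell^*$, and define

$$K=\{A\le\ell\},\qquad V=\min_Kf.$$

Every $\theta\in K$ has $|\theta|\le r$. Call $\theta\in K$ *good* if $f(\theta)\le V+3\xi$ and $A(\theta)\ge\ell-\xi$.

**Lemma 12.** *(a) A good point has $\mathcal L(\theta)\le\mathcal L(\theta^*)$ and $p_\theta(S)\le(1+\varepsilon/2)\alpha$.*

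*(b) If $R\ge3r$ and $D\ge C\kappa R^2$, there is a far point $z$ with $|z|=R$ and $f(z)\le V$.*

*Proof.* (a) The loss bound holds because $\ell\le\ell^*$. The point $(\ell/\ell^*)\theta^*$ lies in $K$, and its distance from $\theta^*$ is at most $(\ell^*-\ell)\sqrt{2/\ell^*}\le\sqrt{2h}$. Therefore

$$V\le f(\theta^*)+G\sqrt{2h}\le\ell+h-B+G\sqrt{2h}\le\ell-B+\xi.$$

At a good point, $\log p_\theta(S)=f(\theta)-A(\theta)\le-B+5\xi$, and $e^{\varepsilon/4}\le1+\varepsilon/2$.

(b) Apply Definition 1 to a minimizer $\theta_K$ of $f$ on $K$. This gives $z'$ of rate $\beta$ with $f(z')\le V$. By convexity, $f(z')\ge f(0)-G|z'|\ge-B-G|z'|$, so

$$D=A(z')-f(z')\le\kappa|z'|^2/2+G|z'|+B.$$

For large $C$ this forces $|z'|>R$. Take the point of norm $R$ on the segment $[\theta_K,z']$. $\square$

## 5 LEARNING WITH FINITE POWER

**Theorem 13** (Nearly quadratic depth is enough). *Let the family satisfy (2) and be $\beta$-powerful. Assume access to the truncated sampler and to a rate oracle with tolerance $\varepsilon/10$. In each case below, an algorithm outputs, with probability at least $0.99$, a parameter $\hat\theta$ such that*

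$$\mathcal L(\hat\theta)\le\min\{\mathcal L(\theta):p_\theta(S)\le\alpha\},\qquad p_{\hat\theta}(S)\le(1+\varepsilon)\alpha.$$

*(a) If $D\ge C\kappa kB$, it uses $\mathrm{poly}(k,\kappa,B,1/\varepsilon)$ time and calls.*

*(b) If $D\ge Cq\kappa^2B^2(\kappa B^2/\varepsilon)^{2/q}$ for a given integer $q\ge1$, it uses $(2qk\kappa B/\varepsilon)^{O(q)}$ time and calls.*

*(c) If $D\ge C\kappa^2B^2\log(2\kappa B/\varepsilon)$, it uses $\mathrm{poly}(k,\kappa,B,1/\varepsilon)$ calls, with unrestricted time.*

Define

$$\mu=\frac{\xi}{r^2},\qquad\pi=\frac{\mu^2}{1024G^4}\asymp\frac{\varepsilon^2}{\kappa^2B^4}.$$

In case (a), let $R=3r\sqrt k$. In cases (b) and (c), let $R=528r^2\Lambda$ with $\Lambda$ from Lemma 11, taking $q=\lceil\log(1/\pi)\rceil$ in case (c). Each hypothesis then implies the depth condition of Lemma 12(b). Fix the resulting far point $z$, which the algorithm does not know.

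**Roadmap of the proof.** Call a unit vector $a$ *useful* if $a\cdot z\ge3r$. The procedure TILT turns a useful vector into a good point. The procedure WALK either finds a good point or stalls, and a stall lets us list a useful vector.

---

**Algorithm 1** Learning with finite power

1. Start with the single candidate $0$.
2. For each multiple $\ell$ of $h$ in $[0,B]$, do the following on $K=\{A\le\ell\}$. Cut off each subroutine at the budget given in its lemma.
   - In case (a), let $\mathcal D=\{\pm e_1,\dots,\pm e_k\}$.
   - In cases (b) and (c), compute $\bar\theta=\mathrm{WALK}(\mathrm{TILT}(0))$ and add it to the candidates. Run Lemma 11 at $\bar\theta$. Let $\mathcal D$ consist of the nonzero vectors among $-\bar\theta,\pm\Delta_1,\dots,\pm\Delta_n$, normalized to unit length.
   - Add $\mathrm{TILT}(a)$ to the candidates for every $a\in\mathcal D$.
3. Among the candidates with reported rate at most $(1+0.7\varepsilon)\alpha$, return one of least loss.

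---

The lemmas below concern the value of $\ell$ fixed in Section 4.1. In them, "polynomial" means polynomial in $k,\kappa,B,R$ and $1/\varepsilon$.

### 5.1 A USEFUL DIRECTION REACHES THE BOUNDARY

For $|a|\le1$, the procedure $\mathrm{TILT}(a)$ runs averaged PSGD over $K$ on

$$f_a(\theta)=f(\theta)-\frac{\xi}{2r}\,a\cdot\theta.$$

**Lemma 14.** *With polynomially many steps and probability at least $0.999$, $\mathrm{TILT}(0)$ returns $\theta$ with $f(\theta)\le V+\xi$. With the same cost and probability, $\mathrm{TILT}(a)$ returns a good point if $a$ is useful.*

*Proof.* A truncated sample gives an unbiased gradient $T-\xi a/(2r)$ with second moment at most $4kG^2$. After $N$ steps, the expected optimization error is at most $4rG\sqrt{k/N}$ (Shalev-Shwartz & Ben-David, 2014, Chapter 14). By Markov's inequality, polynomially many steps give error at most $\omega=\xi^2/(2GR)\le\xi$ with probability $0.999$. This proves the first claim. The linear term has magnitude at most $\xi/2$ on $K$, so for any $a$ the output also satisfies $f(\theta)\le V+2\xi$.

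If $a$ is useful, then $f_a(z)\le V-3\xi/2\le f_a(\theta)-\xi$. Let $\theta'=\theta+s(z-\theta)$ be the point where the segment to $z$ leaves $K$. Convexity gives $f_a(\theta')\le f_a(\theta)-s\xi$, so $s\le\omega/\xi$. Hence $\ell-A(\theta)\le G|\theta'-\theta|\le2GR\omega/\xi=\xi$. $\square$

### 5.2 STALLING REVEALS A HEAVY TAIL

WALK applies gradient and negative-curvature descent to $f(\theta)-\mu|\theta|^2$. Section C gives the details and proves the following lemma.

**Lemma 15.** *Start from $\theta\in K$ with $f(\theta)\le V+\xi$. In polynomial time and with probability at least $0.999$, WALK returns $\bar\theta\in K$ that is either good or satisfies*

$$\nabla^2f(\bar\theta)\succeq\mu I,\qquad|\nabla f(\bar\theta)-2\mu\bar\theta|\le3\mu/R. \tag{5}$$

**Proposition 16.** *Let $R=528r^2\Lambda$, and suppose $\bar\theta\in K$ satisfies (5). Then either $\bar\theta\ne0$ and $-\bar\theta/|\bar\theta|$ is useful, or the vector $u=(z-\bar\theta)/|z-\bar\theta|$ satisfies $p^S_{\bar\theta}[|u\cdot T|\ge\Lambda]\ge\pi$.*

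*Proof.* If $-\bar\theta\cdot z>3r^2$, the first alternative holds. Assume otherwise. Let $Z=(z-\bar\theta)\cdot T$ under $p_{\bar\theta}^S$, and note that $R/2\le|z-\bar\theta|\le2R$.

Since $f(z)\le V\le f(\bar\theta)$, identity (4) gives $\mathbb Ee^Z\le1$. By (5) and $r^2\ge2$,

$$-\mathbb EZ=(\bar\theta-z)\cdot\nabla f(\bar\theta)\le2\mu(r^2+3r^2)+6\mu\le11\mu r^2.$$

So the nonnegative function $\psi(y)=e^y-1-y$ satisfies $\mathbb E\psi(Z)\le11\mu r^2$.

Put $H=R^2/(264r^2)\ge1$. The ratio $\psi(y)/y^2=\int_0^1(1-s)e^{sy}\,ds$ is increasing, and $\psi(-H)\ge H\psi(-1)\ge H/3$ by convexity. Thus $y^2\le3H\psi(y)$ for $|y|\le H$, and

$$\mathbb E[Z^2;\,|Z|\le H]\le33H\mu r^2=\mu R^2/8.$$

On the other hand, (5) gives $\mathbb EZ^2\ge\mu R^2/4$. At least $\mu R^2/8$ of the second moment therefore comes from $|Z|>H$. By Cauchy–Schwarz and Lemma 10,

$$\mathbb P[|Z|>H]\ge\frac{(\mu R^2/8)^2}{(2RG)^4}=\pi.$$

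Finally, $|Z|>H$ implies $|u\cdot T|>H/(2R)=\Lambda$. $\square$

### 5.3 PROOF OF THEOREM 13

Step 3 accepts every candidate of rate at most $(1+\varepsilon/2)\alpha$ and rejects every candidate of rate above $(1+\varepsilon)\alpha$. If $p_0(S)\le\alpha$, the candidate $0$ is optimal. Otherwise, by Lemma 12(a), it suffices to produce one good candidate at the level $\ell$ of Section 4.1. The sampler is exact throughout that run. Other levels only add candidates, which Step 3 checks.

In case (a), some coordinate of $z$ has magnitude at least $R/\sqrt k=3r$. So $\mathcal D$ contains a useful vector, and Lemma 14 applies.

In cases (b) and (c), Lemmas 14 and 15 show that $\bar\theta$ is good or satisfies (5). In the latter event, Proposition 16 gives either a useful vector in $\mathcal D$ or a heavy direction $u$. This direction is fixed before the samples of Lemma 11 are drawn. That lemma then supplies $a\in\mathcal D$ with $a\cdot u>1/\sqrt B$. Since $R\ge1056B$,

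$$a\cdot z\ge\frac{R}{2\sqrt B}-r\ge3r.$$

So $a$ is useful, and $\mathrm{TILT}(a)$ is good.

We used at most four events, each failing with probability at most $0.001$. There are polynomially many levels. The costs follow from Lemmas 11, 14 and 15, with the unrestricted-time version of Lemma 11 in case (c). $\square$

*Proof of Corollary 4.* If $c>1+a$, use Theorem 13(a). If $c>2$, use Theorem 13(b) with $q>4/(c-2)$. If $c<1+\min\{a,1\}$, Theorem 7 applies with $t\asymp\min\{B^{1+a-c},B^{1-c/2}\}$. $\square$

## REFERENCES

[RH] *Reducing Hallucinations in Generative Models through Truncated Statistics.* Manuscript.

K. Ball. An elementary introduction to modern convex geometry. In *Flavors of Geometry*, 1997.

A. Brieden, P. Gritzmann, R. Kannan, V. Klee, L. Lovász, M. Simonovits. Deterministic and randomized polynomial-time approximation of radii. *Mathematika*, 2001.

C. Daskalakis, T. Gouleakis, C. Tzamos, M. Zampetakis. Efficient statistics, in high dimensions, from truncated samples. *FOCS*, 2018.

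I. Diakonikolas, S. Hopkins, A. Pensia, S. Tiegel. SoS certifiability of subgaussian distributions and its algorithmic applications. arXiv:2410.21194, 2024.

Y. Freund, R. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. *JCSS*, 1997.

S. Hanneke, A. Kalai, G. Kamath, C. Tzamos. Actively avoiding nonsense in generative models. *COLT*, 2018.

J. Lee, A. Wibisono, M. Zampetakis. Learning exponential families from truncated samples. *NeurIPS*, 2023.

A. Nemirovski, C. Roos, T. Terlaky. On maximization of quadratic form over intersection of ellipsoids with common center. *Mathematical Programming*, 1999.

N. Rittler, K. Chaudhuri. Distribution learning with valid outputs beyond the worst-case. *NeurIPS*, 2024.

S. Shalev-Shwartz, S. Ben-David. *Understanding Machine Learning.* 2014.

R. Vershynin. *High-Dimensional Probability.* 2018.

M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.

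## A PROOFS FROM SECTION 3

For a set $E$, write $Z_E(\theta)=\int_Ee^{\theta\cdot x}\,dp_0$, so that $p_\theta(E)=e^{-|\theta|^2/2}Z_E(\theta)$. By symmetry of the core,

$$m\le Z_U(\theta)\le m\cosh(s|\theta|)\le me^{s^2|\theta|^2/2}. \tag{6}$$

The ball of radius $s$ centered at $-u/R_0$ has $p_0$-mass $p_{u/R_0}(U)\ge e^{-1/(2R_0^2)}m\ge\delta m$. So the speck has radius at most $s\le0.05/R_0$, and

$$0.95/R_0\le-u\cdot x\le|x|\le1.05/R_0\qquad(x\in E_u). \tag{7}$$

In particular, the three parts of $S_u$ are disjoint and avoid $\pm e_1$.

The core contains the cube $[-s/\sqrt k,s/\sqrt k]^k$, so $m\ge(s/(3\sqrt k))^k$. We have $k\le\sqrt D/100\le B/(100\log B)$ and, for large $B$, $60R_0\sqrt k\le B^2$. Therefore

$$\log\frac1m\le\frac{kt}2+k\log(60R_0\sqrt k)\le\frac{k^2B}{4096D}+\frac B{50}\le\frac B{40}. \tag{8}$$

Also $m\le s\le1/20$.

### A.1 THE PROOF OF LEMMA 8

Let $z=2R_0u$. By (6) and (7),

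$$Z_U(z)\le me^{\delta/200}\le m(1+0.01\delta),\qquad Z_{E_u}(z)\le e^{-1.9}\delta m\le0.15\,\delta m.$$

On $O_u$ we have $z\cdot x\le\rho|x|/8\le|x|^2/4-\rho^2/8$. Hence

$$Z_{O_u}(z)\le2^{k/2}e^{-B/16}\le0.01\,\delta m,$$

where the last step uses (8), $t\le k\le B/100$, and large $B$. Summing,

$$Z_{S_u}(z)\le m(1+0.17\delta)\le1,\qquad p_z(S_u)\le e^{-2R_0^2}<\beta.$$

Now take any $\theta$ with $p_\theta(S_u)>\beta$.

- If $|\theta|\le R_0$, the core and the speck give $Z_{S_u}(\theta)\ge m(1+e^{-1.05}\delta)\ge m(1+0.34\delta)$.
- If $|\theta|>R_0$, then $Z_{S_u}(\theta)>\beta e^{R_0^2/2}=1$.

In both cases $f(z)\le f(\theta)$, and Observation 6(a) finishes the proof. $\square$

### A.2 THE PROOF OF LEMMA 9

If $|\theta|\le\rho$, then (6) and (8) give $p_\theta(U)\ge me^{-B/4}\ge2\sqrt\alpha$. If $|\theta|>\rho$, then $O$ contains the halfspace $\{x:\theta\cdot(x-\theta)\ge0\}$, so $p_\theta(O)\ge1/2\ge2\sqrt\alpha$.

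For fixed $x\ne0$, the spherical-cap bound (Ball, 1997, Lemma 2.2) states that

$$\mathbb P_u[u\cdot x\ge\gamma|x|]\le e^{-k\gamma^2/2}=\delta.$$

By (7), every $x\in S_u\triangle S_0=(O\setminus O_u)\cup E_u$ is nonzero and has $|u\cdot x|\ge\gamma|x|$. This proves the claim about fixed $x$. Integrating the cap bound also gives $\mathbb E_u\,p_\theta(O\setminus O_u)\le\delta p_\theta(S_0)$.

It remains to bound the speck. For $|\theta|\le R_0$, (6) and (7) give $p_\theta(E_u)/p_\theta(U)\le e^{1.05}\delta\le3\delta$. For $|\theta|>R_0\ge\rho$,

$$p_\theta(E_u)\le\delta m\,e^{1.05|\theta|/R_0-|\theta|^2/2}\le\delta m\le\delta p_\theta(O).$$

Adding the two contributions gives $\mathbb E_ud_u(\theta)\le4\delta$. $\square$

### A.3 THE PROOF OF THEOREM 7

Let the rate oracle for $S_u$ answer $p_\theta(S_0)$ whenever that answer is within tolerance, and $p_\theta(S_u)$ otherwise. Consider a reference run of the learner against $S_0$, with exact rates. Its queries and output are independent of $u$. Couple it with the true run, one call at a time. We bound the probability that a given call is the first at which the answers differ.

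- For an invalidity query, it is at most $2\delta$.
- For a truncated sample at $\theta$, the two laws have total variation distance
$$1-\frac{p_\theta(S_u\cap S_0)}{\max\{p_\theta(S_u),p_\theta(S_0)\}}\le d_u(\theta).$$
A maximal coupling therefore fails with probability at most $4\delta$.
- For a rate query, the reference answer is within tolerance whenever $d_u(\theta)\le\tau/2$. By Markov's inequality, the probability is at most $8\delta/\tau\le8\sqrt\delta$.

The reference output $\hat\theta$ has $d_u(\hat\theta)<1/2$ except with probability $8\delta$. When it does, $p_{\hat\theta}(S_u)>p_{\hat\theta}(S_0)/2\ge\sqrt\alpha$. A union bound shows that the learner succeeds with probability at most $8(Q+1)\sqrt\delta$.

For larger $k$, build the instance in the first $\lfloor\sqrt D/100\rfloor$ coordinates and let validity ignore the others. The extra coordinates of $\theta$ leave all rates unchanged and only increase $f$. So both lemmas and the coupling remain valid. $\square$

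## B THE PROOF OF LEMMA 11

**A convex family of seminorms.** Let $\mathcal M$ be the set of symmetric tensors of order $2q$ on $\mathbb R^k$ whose $k^q\times k^q$ flattening is positive semidefinite with trace one. It contains $u^{\otimes2q}$ for every unit $u$, and its members have Frobenius norm at most one. For $M\in\mathcal M$, put

$$N_M(y)=\langle M,y^{\otimes2q}\rangle^{1/(2q)}.$$

We claim that $N_M$ is a seminorm. The tensor $M$ defines a linear functional on forms of degree $2q$ in $v\in\mathbb R^k$. This functional is nonnegative on squares and sends $(v\cdot y)^{2q}$ to $N_M(y)^{2q}$. For $s\in[0,1]$, the binary form

$$sa^{2q}+(1-s)b^{2q}-(sa+(1-s)b)^{2q}$$

is nonnegative, and every nonnegative binary form is a sum of squares. Substituting $a=v\cdot y$ and $b=v\cdot y'$ shows that $N_M^{2q}$ is convex. Hence $N_M$ is the gauge of a symmetric convex set, which proves the claim.

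By Wick's formula, $\mathbb EN_M(g)^{2q}=(2q-1)!!$ for a standard Gaussian $g$. So $\mathbb EN_M(g)\le\sqrt{2q}$.

**Splitting one sample.** Define the seminorm

$$\|y\|_M=\min_\Delta\big\{N_M(y-\Delta)+|\Delta|/\sqrt B\big\}. \tag{9}$$

It is at most $N_M(y)$ and at most $|y|/\sqrt B$. Apply Fact 5 to $T-\nabla A(\theta)$ under $p_\theta$, with deviation parameter $\sqrt B+s$, and then condition on $S$:

$$p_\theta^S\big[\|T-\nabla A(\theta)\|_M>C\sqrt\kappa(\sqrt{2q}+1+s)\big]\le2e^{B-(\sqrt B+s)^2}\le2e^{-s^2}.$$

Also $\|\nabla A(\theta)\|_M\le\sqrt{2\kappa}$ by (3). Integrating the tail, for every fixed $M\in\mathcal M$,

$$\big(\mathbb E_{p_\theta^S}\|T\|_M^{4q}\big)^{1/(4q)}\le\sigma:=C\sqrt{\kappa q}. \tag{10}$$

This bound involves neither $k$ nor $B$. Choose $C_2$ large enough that $3(4\sigma/\Lambda)^{2q}\le\pi/8000$.

**The procedure.** Start from any $M_1\in\mathcal M$. In round $i=1,\dots,n$:

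1. Draw a fresh truncated sample, with statistic $T_i$.
2. Let $\Delta_i$ attain the minimum (9) for $\|T_i\|_{M_i}$, and put $y_i=T_i-\Delta_i$.
3. Let $M_{i+1}$ be the Frobenius projection of $M_i+\eta\,y_i^{\otimes2q}$ onto $\mathcal M$.

Steps 2 and 3 are convex programs of size $(2k)^{O(q)}$. Since $T_i$ is independent of $M_i$, (10) gives

$$\mathbb EN_{M_i}(y_i)^{2q}\le\sigma^{2q},\qquad\big(\mathbb E|\Delta_i|^{4q}\big)^{1/(4q)}\le\sigma\sqrt B. \tag{11}$$

Combining this with Lemma 10 gives $\mathbb E|y_i|^{4q}\le W^{4q}$, where $W=C\sqrt{qk\kappa B}$.

The regret bound for online projected gradient ascent (Zinkevich, 2003), with comparator $u^{\otimes2q}$, is

$$\sum_i(u\cdot y_i)^{2q}\le\sum_iN_{M_i}(y_i)^{2q}+\frac2\eta+\frac\eta2\sum_i|y_i|^{4q}.$$

Take $n=\lceil\max\{4W^{4q},100/\pi\}\rceil$ and $\eta=2/(W^{2q}\sqrt n)$. Then

$$\mathbb E\sum_i(u\cdot y_i)^{2q}\le n\sigma^{2q}+2W^{2q}\sqrt n\le2n\sigma^{2q}. \tag{12}$$

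**Some correction is correlated with $u$.** Call round $i$ *spoiled* if $|u\cdot y_i|\ge\Lambda/2$ or $|\Delta_i|\ge\sqrt B\Lambda/2$. By (11), (12) and Markov's inequality, the expected number of spoiled rounds is at most $3n(2\sigma/\Lambda)^{2q}\le n\pi/4000$. So fewer than $n\pi/2$ rounds are spoiled, except with probability $1/2000$.

By the Chernoff bound, more than $n\pi/2$ rounds have $|u\cdot T_i|\ge\Lambda$, except with probability $e^{-n\pi/8}\le1/2000$. When both events hold, one of these rounds is unspoiled. In that round,

$$|u\cdot\Delta_i|\ge|u\cdot T_i|-|u\cdot y_i|>\Lambda/2>|\Delta_i|/\sqrt B.$$

**Unrestricted time.** Let $\mathcal V$ be a $(1/W)$-net of the unit sphere with $\log|\mathcal V|\le k\log(3W)$. Replace the gradient update by Hedge (Freund & Schapire, 1997) over $\mathcal V$, with gains

$$g_i(v)=\min\{1,(4|v\cdot y_i|/\Lambda)^{2q}\}.$$

Its regret is $O(\sqrt{n\log|\mathcal V|})$. Let $M_i\in\mathcal M$ be the average of $v^{\otimes2q}$ under the current weights. Bounds (11) still hold, so Hedge's expected gain per round is at most $(4\sigma/\Lambda)^{2q}$.

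Let $v\in\mathcal V$ be nearest to $u$. If $|u\cdot y_i|\ge\Lambda/2$, then $g_i(v)=1$ or $|y_i|\ge W\Lambda/4$. The latter has probability at most $(4/\Lambda)^{2q}$. The expected number of spoiled rounds is therefore at most

$$3n(4\sigma/\Lambda)^{2q}+O\big(\sqrt{n\log|\mathcal V|}\big).$$

For $n=\lceil C\pi^{-2}k\log(3W)\rceil$ this is at most $n\pi/4000$, and the argument concludes as before. $\square$

## C THE PROOF OF LEMMA 15

Let $F(\theta)=f(\theta)-\mu|\theta|^2$, and set

$$s_2=\frac{\mu}{16G^3},\qquad\zeta=\min\Big\{\frac{\mu s_2}{36},\frac\mu R\Big\},\qquad s_1=\frac\zeta{G^2}.$$

At each iterate, use the empirical mean and covariance of fresh truncated samples to obtain $\hat g$ and $\hat H$ with

$$|\hat g-\nabla F|\le\zeta,\qquad\|\hat H-\nabla^2f\|_{\mathrm{op}}\le\mu/4.$$

By the fourth-moment bound of Lemma 10 and Chebyshev's inequality, polynomially many samples achieve this with any prescribed inverse-polynomial failure probability. WALK then applies the first rule that fits.

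1. If $|\hat g|\ge2\zeta$, move a distance $s_1$ in the direction $-\hat g$.
2. If $\hat H$ has an eigenvalue at most $5\mu/4$, move a distance $s_2$ along a corresponding unit eigenvector $v$.
3. Otherwise, return the current point.

If a move would leave $K$, WALK returns the point where the move exits $K$.

Consider a move that stays in $K$. Under rule 1, the directional derivative of $F$ is at most $-\zeta$ and $\nabla^2F\preceq G^2I$. So $F$ drops by at least $\zeta^2/(2G^2)$. Under rule 2, $|\nabla F|\le3\zeta$ and $v^\top\nabla^2F\,v\le-\mu/2$. By Taylor's theorem and Lemma 10, the change in $F$ is at most

$$3\zeta s_2-\frac{\mu s_2^2}4+\frac{8G^3s_2^3}6\le-\frac{\mu s_2^2}{12}.$$

Initially $F\le V+\xi$, and $F\ge V-\xi$ throughout $K$. So WALK ends after polynomially many moves, and by a union bound all its estimates are accurate with probability at least $0.999$.

Every iterate satisfies $f\le F+\mu r^2\le V+2\xi$. If WALK stops at an exit point, then $A(\bar\theta)=\ell$ and

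$$f(\bar\theta)\le V+2\xi+G\max\{s_1,s_2\}\le V+3\xi,$$

so $\bar\theta$ is good. If it stops under rule 3, then $\nabla^2f(\bar\theta)\succeq\mu I$ and $|\nabla F(\bar\theta)|\le3\zeta\le3\mu/R$, which is (5). $\square$
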